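# Ideal Learning Machines Exist: Most Efficient Identification from Random Data

Claude

*Autonomous unpublished manuscript*

We call a learner ideal if, for every deadline $t$ and every $m$, it acquires by time $Ct$ at least as many of the first $m$ languages of its domain as any procedure can acquire by time $t$. We prove that, for one absolute constant $C$, every countable domain presented by independent random examples has an ideal learner. On informants the guarantee extends to expected convergence length. On texts, convergence costs a further factor $\log\log t$ in probability and $\log t$ in expectation, and both factors are optimal. For effective domains the learners are machines, provided $m$ is bounded by a recursive function of $t$, which may grow as fast as desired. This proviso cannot be removed.

## SECTION 1: INTRODUCTION

Is there a best way to learn a given class of languages? Osherson, Stob, and Weinstein (1982) raised this question for both machines and children, and their answers were almost all negative. Two of their standards concern speed. A machine is *most efficient* if, on every presentation, it converges at least as soon as any rival. This fails already for two overlapping languages, since ambiguous data must be resolved in favor of one of them. A machine is *maximally efficient* if no rival is sometimes faster and never slower. This standard is weak: it is met by machines that are very slow on all languages but one.

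The two-language example shows that learners must differ over which language comes first. It does not show that they must differ over how many languages come by a given time. We therefore combine the questions of how much is learned and how fast. For each deadline $t$ and each $m$, consider the greatest number of the first $m$ languages that can be acquired from $t$ examples, by a procedure built specially for that $m$ and $t$. Can one learner match all of these specialists?

Our main result is that it can, given a constant factor more data. Nothing is lost in the number of languages, and the constant is the same for all domains. In particular, every finite class presented by computable random informants has a machine that is most efficient up to an absolute constant and a permutation of the languages. This machine is also reliable and maximally efficient.

Earlier optimality results for identification in the limit mostly establish that a learner is undominated. Gold (1967) proved this for identification by enumeration, and Jantke and Beick (1981) and Schulte (1999) characterized such learners. Charikar and Pabbaraju (2025) study the corresponding question for language generation. For random data, Horning (1969) and Angluin (1988) established identifiability, and Kalavasis, Mehrotra, and Velegkas (2025) obtained rates whose constants depend on the target.

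The method of nets and pairwise tests (Le Cam, 1973; Birgé, 1983; Benedek & Itai, 1991) bounds sample length by distances and packing numbers. It can be off by a factor $\log m$ even for a single deadline. A single deadline may also be viewed as a channel coding problem. For that problem Feinstein (1954) gave a greedy construction, and Barman and Fawzi (2018) approximated the best average success within $1-1/e$. Comparison of sorted performance lists is familiar from matroids (Gale, 1968) and fair allocation (Kumar & Kleinberg, 2006). To our knowledge, no earlier result supplies one learner that attains the best count at every deadline.

Section 2 gives the definitions. Section 3 contains the main construction. Sections 4 and 5 apply it to texts and informants, and establish its limits. Section 6 summarizes.

## SECTION 2: IDENTIFICATION FROM RANDOM DATA

Languages are subsets of $N$. Texts, informants, tests, and positive tests are as in Osherson et al. (1982). We write $[m]$ for $\{1,\dots,m\}$.

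### 2.1 Domains and Sources

A *domain* is a finite or infinite list $L_1,L_2,\dots$ of distinct languages, each with a probability distribution $P_i$ called its *source*. The order is arbitrary; one may think of increasing grammar size. Data are drawn independently from the source of the target language.

In a *text domain*, $P_i$ is any distribution with support $L_i$. In an *informant domain*, a distribution $\mu$ with support $N$ is fixed, and $P_i$ draws a sentence from $\mu$ and labels it according to membership in $L_i$. With probability one the data form a text or an informant for the target. For a finite sequence $\sigma$, we write $P_i(\sigma)$ for the probability that the data begin with $\sigma$.

Randomness makes deadlines meaningful. On arbitrary text, even a target-dependent bound on the number of distinct examples requires any two languages to have finite intersection (Mehrotra, Saberi, Velegkas, & Yi, 2026).

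A domain is *effective* if $P_i(x)$ can be computed to any precision from $i$ and the datum $x$. An index $i$ can then be mechanically converted into a positive test for $L_i$, and, in an informant domain, into a test. So we let conjectures be indices.

### 2.2 Three Measures of Speed

A *learner* is a possibly partial function from finite sequences to indices. A *machine* is a computable learner. The *convergence length* is the least $n$ such that the conjecture is correct after $n$ data and ever after; it is infinite if there is no such $n$. For a learner $M$ and target $L_i$ we define:

- $A_M(i)$, the *acquisition length*: the least $n$ such that, for each $n'\ge n$, the conjecture after $n'$ data is correct with probability at least $2/3$.
- $Q_M(i)$, the *probable convergence length*: the least $n$ such that the convergence length is at most $n$ with probability at least $2/3$.
- $E_M(i)$, the *expected convergence length*.

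By Markov's inequality, $A_M(i)\le Q_M(i)\le 3E_M(i)$.

### 2.3 Ideal Learners

A *rule of length $t$* maps sequences of length $t$ to indices. It may be randomized and noncomputable. It *acquires* $L_i$ if it names $i$ with probability at least $2/3$ on data from $P_i$. The *capacity* $\mathrm{cap}(m,t)$ is the greatest number of the first $m$ languages acquired by any one rule of length $t$.

A *horizon* is a nondecreasing function $g$ from the positive integers to $\{1,2,\dots,\infty\}$ that tends to infinity. Let $T$ be one of $A,Q,E$. A learner $M$ is *$\lambda$-ideal for $T$*, with horizon $g$, just in case

$$\#\{i\le m: T_M(i)\le \lambda(t)\,t\}\ \ge\ \mathrm{cap}(m,t)\qquad\text{for all } t\ge1 \text{ and } m\le g(t).$$

The *effective case* is that in which the domain is effective and $g$ is finite-valued and recursive. The horizon imposes no restriction if $g\equiv\infty$, or if the domain has at most $g(1)$ languages.

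Suppose that $M$ is $C$-ideal for $T$, with $C$ constant and no restriction from the horizon. Let $M'$ be any rival. Its conjectures after $t$ data form a rule, so

$$\#\{i\le m:T_M(i)\le Ct\}\ \ge\ \#\{i\le m:A_{M'}(i)\le t\}.$$

Sorting the two lists of lengths yields, for each $m$, a permutation $\rho$ of $[m]$ such that

$$T_M(\rho(i))\le C\max\{1,A_{M'}(i)\}\qquad\text{for all } i\le m.$$

Next, let $\pi_1\ge\pi_2\ge\cdots$ be any probability distribution on the languages. Multiplying the counting inequality by $\pi_m-\pi_{m+1}$ and summing gives

$$\pi\{i:T_M(i)\le Ct\}\ \ge\ \pi\{i:A_{M'}(i)\le t\}.$$

Thus the one learner $M$ is optimal within a constant for the worst case on every initial segment, and for the mean and every quantile under every such $\pi$.

Familiar learners can be far from ideal. Take the informant domain $L_i=[i]$, $i\le n$, where each sentence in $[n]$ has probability $1/(2n)$. Enumeration in the given order is maximally efficient, and it is the Bayesian learner for every strictly decreasing prior. But it cannot name $i\ge2$ before seeing sentence $i$, so after $n$ data it has acquired only $L_1$. A rule that considers only every $\lceil 4n/t\rceil$-th language acquires a number of languages proportional to $t$ from $t\le n$ data.

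## SECTION 3: SCHEDULES

In this section we decide which languages are to be acquired by which deadlines. The construction applies to both kinds of domain.

### 3.1 Two Measures of Distinguishability

The Hellinger metric $h$ is given by $h(i,j)^2=1-\sum_x\sqrt{P_i(x)P_j(x)}$. For sequences of length $n$ we have $\sum_\sigma\sqrt{P_i(\sigma)P_j(\sigma)}=(1-h(i,j)^2)^n$. This has two standard consequences. For every event $F$ determined by $n$ data and independent coin tosses,

$$|P_i(F)-P_j(F)|\le \sqrt{1-(1-h(i,j)^2)^{2n}}\le\sqrt{2n}\;h(i,j). \tag{1}$$

Also, for $\sigma$ of length $n$,

$$P_i\{\sigma:P_j(\sigma)\ge P_i(\sigma)\}\le \exp(-n\,h(i,j)^2). \tag{2}$$

In an informant domain, $h(i,j)^2=\mu(L_i\triangle L_j)$. We put $r_k=2^{-k}/100$.

Distances alone do not determine capacity. On informants, $m$ singletons of probability $p$ can all be acquired from $O(1/p)$ data, whereas $m$ parity functions at the same mutual distances require order $(\log m)/p$. We therefore also use, for finite sets $U$ of indices,

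$$f_k(U)=\sum_{|\sigma|=4^k}\ \max_{j\in U}P_j(\sigma),\qquad f_k(\emptyset)=0.$$

This is the function studied by Barman and Fawzi (2018). It is the measure of the union, over $j\in U$, of the regions

$$G_j=\{(\sigma,y):|\sigma|=4^k,\ 0<y\le P_j(\sigma)\},$$

under counting measure in $\sigma$ and Lebesgue measure in $y$. Hence $f_k$ is monotone and submodular. If some rule of length $4^k$ names each $j\in U$ with $P_j$-probability at least $p$, then summing over $j$ gives

$$f_k(U)\ge p|U|. \tag{3}$$

### 3.2 The Construction

**Proposition 1.** Let $a=300{,}000$. For every domain and horizon $g$ there are sets $S_0\subseteq S_1\subseteq\cdots$, whose union is the set of all indices, and deterministic rules $R_0,R_1,\dots$, such that:

(a) distinct $i,j\in S_k$ satisfy $h(i,j)\ge r_k$;

(b) $|S_k\cap[m]|\ge\mathrm{cap}(m,4^k)$ whenever $m\le g(4^k)$;

(c) $R_k$ has length $a4^k$, takes values in $S_k$, and names each $i\in S_k$ with $P_i$-probability greater than $15/16$.

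In the effective case $S_k$ is finite, and both $S_k$ and $R_k$ can be computed from $k$.

The proof occupies the rest of this section.

For each unordered pair of distinct indices, fix a positive rational $d(i,j)$ with $d(i,j)\le h(i,j)\le 2d(i,j)$. We assign *levels* $\ell(1),\ell(2),\dots$ in that order. Let $D_k$ denote the set of indices of level $k$. When the levels of the indices below $i$ have been assigned, put

$$\gamma(i,k)=\min_{U\subseteq D_k\cap[i-1]}\bigl(f_k(U\cup\{i\})-|U|/4\bigr).$$

Fix a rational within $1/24$ of $\gamma(i,k)$, and say that *$i$ has room at $k$* if this rational is at least $7/24$. Thus room implies $\gamma(i,k)\ge1/4$, and lack of room implies $\gamma(i,k)<1/3$.

Define $\ell(i)$ to be the least $k\ge0$ such that:

- (C1) $i\le g(4^k)$;
- (C2) $d(i,j)\ge r_{\max\{k,\ell(j)\}}$ for all $j<i$;
- (C3) $i$ has room at $k$.

All three conditions hold for large $k$. For (C3), note that by (2) the maximum likelihood rule on $[i]$ has error tending to zero. So by (3), $f_k(U\cup\{i\})$ tends to $|U|+1$ for each $U\subseteq[i-1]$.

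Let $S_k=D_0\cup\dots\cup D_k$. Then $1\in S_0$, and (C2) gives (a). Applying (C3) to the largest member of $U$ shows that

$$f_k(U)\ge|U|/4\qquad\text{for every finite } U\subseteq D_k. \tag{4}$$

In the effective case $h$ and $f_k$ can be computed to any precision, because each source has total mass one. So the levels can be computed, and by (C1) so can the finite sets $S_k$.

### 3.3 The Schedule Is Large Enough

We prove (b). Let $m\le g(4^k)$, and suppose a rule $R$ of length $4^k$ acquires the languages indexed by $B\subseteq[m]$. Call an index *settled* if it belongs to $S_k$ or lacks room at $k$.

*Step 1. Each $b\in[m]$ is within distance $4r_k$ of a settled index $b'\le b$.*

Suppose $j\le m$ is not settled. Then $\ell(j)>k$, while (C1) and (C3) hold for $j$ at $k$. So (C2) fails there. That is, some $j'<j$ satisfies $d(j,j')<r_s$, where $s=\max\{k,\ell(j')\}$. Since (C2) does hold for $j$ at $\ell(j)$,

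$$r_{\max\{\ell(j),\ell(j')\}}\le d(j,j')<r_s .$$

As $s\ge\ell(j')$, it follows that $s<\ell(j)$.

Start from $b$ and repeat the move from $j$ to $j'$ until a settled index is reached. If $j'$ is not settled, then $s=\ell(j')$, so the next move has a strictly smaller value of $s$. Every value of $s$ is at least $k$. The total distance moved is therefore at most $\sum_{s\ge k}2r_s=4r_k$.

*Step 2. The rule survives the move.*

Let $b\in B$. By (1), $R$ names $b$ on data from $P_{b'}$ with probability at least $2/3-4\sqrt2/100>3/5$. Since this exceeds $1/2$, the map $b\mapsto b'$ is one-one on $B$. Let $B'$ be its image. Renaming the outputs of $R$ and applying (3), we obtain

$$f_k(U)\ge\tfrac35|U|\qquad\text{for every }U\subseteq B'. \tag{5}$$

*Step 3. Exchange.*

Put $B_0=B'\cap S_k$, $B_1=B'-S_k$, and $D=D_k\cap[m]$. On subsets of $D\cup B_1$ define the submodular function

$$\varphi(U)=f_k(U)-\tfrac14|U\cap D|-\tfrac13|U\cap B_1|.$$

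By (4), $\varphi$ is nonnegative on subsets of $D$. Each $j\in B_1$ lacks room at $k$. So there is a set $Z_j$, consisting of $j$ and some members of $D$, with $\varphi(Z_j)<0$.

If $V$ is a union of some of the other sets $Z_{j'}$, then $V\cap Z_j\subseteq D$. Therefore

$$\varphi(V\cup Z_j)\le\varphi(V)+\varphi(Z_j)-\varphi(V\cap Z_j)\le\varphi(V).$$

By induction, the union $Z$ of all the $Z_j$ has $\varphi(Z)\le0$.

Divide $Z\cap D$ into the part $U_0$ inside $B_0$ and the part $U_1$ outside it. By (5) and monotonicity,

$$\tfrac35(|U_0|+|B_1|)\le f_k(Z)\le\tfrac14(|U_0|+|U_1|)+\tfrac13|B_1|.$$

Hence $\tfrac4{15}|B_1|\le\tfrac14|U_1|$, and so $|U_1|\ge|B_1|$. The sets $B_0$ and $U_1$ are disjoint subsets of $S_k\cap[m]$. Consequently

$$|S_k\cap[m]|\ge|B_0|+|B_1|=|B|.$$

This proves (b).

### 3.4 The Schedule Can Be Kept

Three lemmas are needed for (c). The first turns (4) into a short list of candidates. One sample yields about two candidates at each order of magnitude of likelihood, which may be too many in all. A second sample removes the surplus.

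**Lemma 1.** For each $k$ there is a randomized procedure that reads $2\cdot4^k$ data and lists at most $1280$ members of $D_k$. On data from $P_i$, where $i\in D_k$, it lists $i$ with probability at least $1/32$.

*Proof.* We use the following form of Hall's theorem (Bollobás & Varopoulos, 1975). If finitely many sets in an atomless measure space have finite measure, and every union of $n$ of them has measure at least $n/4$, then they have pairwise disjoint subsets of measure $1/4$ each.

Suppose first that $D_k$ is finite. By (4) there are such subsets $F_j\subseteq G_j$ for $j\in D_k$. Let $q_j(\sigma)\in[0,1]$ be the length of the section of $F_j$ at $\sigma$ divided by $P_j(\sigma)$, or zero if $P_j(\sigma)=0$. Then for all $j$, all $\sigma$, and all $z>0$,

$$\sum_\tau P_j(\tau)q_j(\tau)=\tfrac14,\qquad \sum_{j':\ z/2<P_{j'}(\sigma)\le z}q_{j'}(\sigma)\le2. \tag{6}$$

The inequality holds because the sections concerned are disjoint subsets of $(0,z]$. If $D_k$ is infinite, do this for each finite initial part of $D_k$ and pass to a pointwise convergent subsequence. Dominated convergence and Fatou's lemma preserve (6).

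The procedure reads two samples $\sigma,\sigma'$ of length $4^k$. It *nominates* each $j\in D_k$ independently with probability $q_j(\sigma)q_j(\sigma')$. The *score* of $j$ is $P_j(\sigma)P_j(\sigma')$. A nominee is listed if fewer than $1280$ other nominees score at least as high. At most $1280$ indices are listed.

Let $P_i$ be the source. By (6), $i$ is nominated with probability $1/16$. Let $Y$ be the number of nominees other than $i$ that score at least as high as $i$. For each integer $u$ put

$$c_j(u)=\sum_{\sigma:\ 2^{u-1}P_i(\sigma)<P_j(\sigma)\le2^uP_i(\sigma)}P_i(\sigma)\,q_j(\sigma).$$

By (6), $\sum_jc_j(u)\le2$. Since $P_j$ has mass one, $c_j(u)\le2^{1-u}$. Therefore

$$\sum_jc_j(u)c_j(v)\le4\cdot2^{-\max\{u,v\}}.$$

If $j$ scores at least as high as $i$, then its two likelihood ratios lie in ranges $u,v$ with $u+v\ge0$. There are $4s+1$ such pairs with maximum $s\ge0$. The two samples are independent, so the expectation of $Y$ is at most

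$$\sum_{u+v\ge0}\sum_jc_j(u)c_j(v)\le4\sum_{s\ge0}(4s+1)2^{-s}=40.$$

Thus $Y\ge1280$ with probability at most $1/32$, and $i$ is listed with probability at least $1/16-1/32$. □

The second lemma shows that candidates from all levels up to $k$ can be compared at no extra cost for the number of levels. Put $n_k=250{,}000\cdot4^k$ and $\beta=256{,}000$.

**Lemma 2.** Let $i\in S_k$. Let $H=H_0\cup\dots\cup H_k$, where $H_l\subseteq S_l$ and $|H_l|\le\beta$. Then

$$\sum_{j\in H-\{i\}}\exp(-n_k\,h(i,j)^2)<1/1000.$$

*Proof.* By (a), each $j\in H-\{i\}$ lies in one of the shells $2^sr_k\le h(i,j)<2^{s+1}r_k$, where $s\ge0$. We claim that shell $s$ contains at most $1+\beta(s+2)$ members of $H$.

Put $l=k-s-2$. If $l<0$, then $|H|\le\beta(k+1)\le\beta(s+2)$. If $l\ge0$, any two members of the shell are at distance less than $r_l$. So by (a) at most one of them belongs to $S_l$, and the others belong to $H_{l+1}\cup\dots\cup H_k$. This proves the claim.

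Since $n_kr_k^2=25$, the sum is at most

$$\sum_{s\ge0}(1+\beta(s+2))\exp(-25\cdot4^s)<1/1000.\qquad\square$$

The third lemma removes coin tosses. It is a crude form of the principle that Bayes rules suffice (Wald, 1950).

**Lemma 3.** Let $\delta>0$. Suppose a randomized rule with values in $S$ errs with $P_i$-probability at most $\delta$ for each $i\in S$. Then some deterministic rule of the same length, with values in $S$, errs with $P_i$-probability at most $3\delta$ for each $i\in S$.

*Proof.* Let $q(i\mid\sigma)$ be the probability that the given rule names $i$ on $\sigma$. Put $\Gamma_{ji}=\sum_\sigma P_j(\sigma)q(i\mid\sigma)$ for $j\ne i$, and $\Gamma_{ii}=0$. Each row of $\Gamma$ sums to at most $\delta$. With $u_i=2^{-i}$, the row vector

$$w=\sum_{s\ge0}u\,\bigl(\Gamma/(2\delta)\bigr)^s$$

is positive and summable, and $w\Gamma\le2\delta w$.

Let $R(\sigma)$ maximize $w_jP_j(\sigma)$ over $j\in S$. If $R(\sigma)\neq i$, then $w_iP_i(\sigma)\le\sum_{j\ne i}w_jP_j(\sigma)$. Hence

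$$P_i(R\ne i)\le\delta+\sum_{\sigma:R(\sigma)\ne i}P_i(\sigma)q(i\mid\sigma)\le\delta+(w\Gamma)_i/w_i\le3\delta.\qquad\square$$

We now prove (c). For each $l\le k$, apply the procedure of Lemma 1 for $D_l$ independently to $200$ disjoint samples taken from the first $400\cdot4^k$ data. Different levels may reuse the same data. Let $H_l$ be the union of the $200$ lists, so that $|H_l|\le\beta$. Then read $n_k$ fresh data and name the member of $H_0\cup\dots\cup H_k$ under which these fresh data are most probable. Name $1$ if the union is empty.

Fewer than $a4^k$ data are used. By (2) and Lemma 2, the probability of error on any $i\in S_k$ is at most

$$(31/32)^{200}+1/1000<1/100.$$

Lemma 3 yields a deterministic rule $R_k$ with error at most $3/100<1/16$.

In the effective case $S_k$ is finite. Some finite part of the table of $R_k$ therefore already gives every $i\in S_k$ a probability of success greater than $15/16$. This property of a finite table is semidecidable, so such a table can be found by search. Off the table, the rule names $1$. This completes the proof of Proposition 1. □

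We shall apply the proposition in the following way. Given $t$, let $k$ be least with $4^k\ge t$. Then $4^k<4t$, and (b) gives

$$|S_k\cap[m]|\ge\mathrm{cap}(m,t)\qquad\text{for all }m\le g(t). \tag{7}$$

So it suffices to bound a learner's lengths on $S_k$ in terms of $4^k$.

## SECTION 4: IDEAL TEXT-IDENTIFICATION

### 4.1 Existence

**Proposition 2.** There is an absolute constant $C$ such that, for every text domain and every horizon:

(a) some learner is $C$-ideal for acquisition length;

(b) some learner is $C\log\log(t+16)$-ideal for probable convergence length;

(c) some learner is $C\log(t+2)$-ideal for expected convergence length.

The learners in (b) and (c) converge correctly with probability one. In the effective case all three are machines.

*Proof.* Let $c_0\le c_1\le\cdots$ be a recursive sequence of positive integers. Cut the data into consecutive blocks, where block $k$ consists of $2c_k$ samples of length $a4^k$. Block $k$ ends at a time $b_k\le3ac_k4^k$.

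The learner $M$ begins by conjecturing $1$. At time $b_k$ it applies $R_k$ to each sample in block $k$, and it conjectures a most frequent answer until the next block ends.

Let the target be $i\in S_k$, and let $l\ge k$. The verdict of block $l$ is wrong only if at least $c_l$ of its $2c_l$ answers are wrong. This has probability at most $4^{c_l}16^{-c_l}=4^{-c_l}$.

For (a), take $c_l=1$. Then $A_M(i)\le b_k\le3a4^k$.

For (b), take $c_l=\lceil\log_2(l+4)\rceil$. Then $\sum_l4^{-c_l}<1/3$, so $Q_M(i)\le b_k=O(4^k\log(k+4))$.

For (c), take $c_l=2l+2$. Here, as in (b), the Borel–Cantelli lemma shows that almost surely only finitely many verdicts are wrong. If the last wrong verdict is that of block $l\ge k$, convergence occurs at $b_{l+1}$. So

$$E_M(i)\le b_k+\sum_{l\ge k}16^{-l-1}b_{l+1}=O(4^k(k+1)).$$

All the constants are absolute, and (7) finishes the proof. □

### 4.2 The Price of Convergence

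The factors in (b) and (c) are needed for a class of the kind Gold considered. They are relatives of the iterated logarithm in sequential testing (Farrell, 1964), and of the conflict between consistency and optimal rates in model selection (Yang, 2005).

**Proposition 3.** There is an effective text domain with the following properties, for every horizon satisfying $g(t)\ge\log_2t$.

(a) No learner is $o(\log\log t)$-ideal for probable convergence length.

(b) No learner is $o(\log t)$-ideal for expected convergence length.

(c) No learner that is $O(1)$-ideal for acquisition length converges correctly with probability one on every language.

*Proof.* Let $L_1$ be the set of positive integers, with $P_1(x)=2^{-x}$. For $k\ge2$, let $L_k=L_1-\{k\}$, and let $P_k$ be $P_1$ conditioned on $L_k$.

Consider the rule of length $2^{k+1}$ that names the least $j\in\{2,\dots,k\}$ missing from the data, and names $1$ if none is missing. On each of the first $k$ languages its error is at most $e^{-2}+e^{-4}+e^{-8}+\cdots<1/3$. So $\mathrm{cap}(k,2^{k+1})=k$. A $\lambda$-ideal learner must therefore have length at most $\lambda(2^{k+1})2^{k+1}$ on each of the first $k$ languages.

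In view of $A_M\le Q_M\le3E_M$, all three assertions follow from the next two claims. Suppose that $A_M(k)\le t_k=\lceil\theta_k2^k\rceil$ for all large $k$.

(i) If $\theta_k=(\ln k)/4$, then $Q_M(1)=\infty$.

(ii) If $\theta_k=k/4$, then $E_M(1)=\infty$.

A sample from $P_k$ is distributed as a sample from $P_1$ conditioned on the absence of $k$. So an event $F$ determined by $n$ data satisfies

$$P_k(F)\ge P_1(F)-n2^{-k},\qquad P_1(F)\ge(1-2^{-k})^nP_k(F). \tag{8}$$

In both claims, $(1-2^{-k})^{t_k}\ge\exp(-2\theta_k)$ for large $k$.

For (ii), under $P_k$ the learner names $k$ at time $t_k$ with probability at least $2/3$. By (8) it does so under $P_1$ with probability at least $\frac23e^{-k/2}$. Thus $E_M(1)\ge\frac23t_ke^{-k/2}$, which tends to infinity.

For (i), suppose $Q_M(1)$ is finite. Let $\tau$ be the first time from $Q_M(1)$ onward at which $M$ does not name $1$. Then $P_1(\tau=\infty)\ge2/3$. By (8), $P_k(\tau>2^{k-3})\ge2/3-1/8$. For large $k$ we also have $P_k(\tau\le t_k)\ge2/3$. So $P_k(2^{k-3}<\tau\le t_k)\ge5/24$, and (8) gives

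$$P_1(2^{k-3}<\tau\le t_k)\ge\tfrac5{24}k^{-1/2}.$$

The sum of these probabilities over $k\le K$ is of order at least $\sqrt K$. But $t_k/2^{k-3}=O(\log K)$ for $k\le K$. Each value of $\tau$ therefore lies in only $O(\log\log K)$ of the intervals, and the sum is $O(\log\log K)$. This is a contradiction. □

### 4.3 Maximal Efficiency on Arbitrary Text

For comparison, we show that the older standard of maximal efficiency places no constraint on effectively listed classes. The following sufficient condition is essentially Schulte's (1999). It is also needed in Section 5. A *presentation* is a text or an informant, according to the paradigm.

**Lemma 4.** Let $M$ identify every language in a list without repetitions, conjecturing indices in that list. Suppose that every $\sigma$ beginning a presentation of a listed language extends to a presentation of $L_{M(\sigma)}$ on which $M$ keeps the conjecture $M(\sigma)$ from $\sigma$ onward. Then $M$ is maximally efficient.

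*Proof.* Let $M'$ be at least as efficient as $M$. On the presentation just described, $M'$ must have converged by $\sigma$. So $M$ and $M'$ name the same language at every such $\sigma$. Once $M'$ has converged on any presentation of a listed language, $M$ names only one language, and hence only one index. Thus $M$ is at least as efficient as $M'$. □

**Proposition 4.** Let $L_1,L_2,\dots$ be distinct nonempty languages with uniformly decidable membership. If some machine text-identifies them, then some maximally efficient machine does.

*Proof.* Let $M_0$ text-identify them. Following Angluin (1980), we first obtain a machine $M_1$ that conjectures consistent indices. On $\sigma$, it names the $i$ of the first pair $(i,\tau)$ such that:

- $\mathrm{Rng}(\tau)\subseteq\mathrm{Rng}(\sigma)\subseteq L_i$;
- a fixed exhaustive search, run for $|\sigma|$ steps, has found no extension of $\tau$ within $L_i$ on which $M_0$ departs from $M_0(\tau)$.

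Such a pair exists whenever $\sigma$ is nonempty and fits a listed language, since $\tau$ may be taken too long for the search to have reached it.

On a text for a listed language $L$, each pair eventually qualifies always or never. Some pair eventually qualifies always, by the locking sequence lemma of Blum and Blum (1975): there is a sequence from $L$ after which no data from $L$ change the conjecture of $M_0$. For any pair that eventually qualifies always, $M_0(\tau)$ is a positive test for both $L$ and $L_i$. So $M_1$ converges correctly.

Now fix recursive texts for the $L_i$, uniformly in $i$. After the first datum, $M$ adopts the conjecture of $M_1$. Having adopted $i$, it keeps $i$ for as long as the subsequent data follow the fixed text for $L_i$. At the first departure it adopts the current conjecture of $M_1$ and begins the comparison afresh.

If there are infinitely many departures, all late adoptions are correct. If there are finitely many, the data form a text for the language last adopted. So $M$ text-identifies the class, and Lemma 4 applies. □

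## SECTION 5: IDEAL INFORMANT-IDENTIFICATION

### 5.1 Existence

On informants, convergence carries no extra price, and the new standard can be met together with the old ones. Recall that a learner is *reliable* if it never converges to an incorrect conjecture, even on an informant for a language outside its domain.

**Proposition 5.** For every informant domain and every horizon there is a learner that:

(a) is $16a$-ideal for expected convergence length;

(b) identifies each language of the domain from every informant;

(c) is reliable and maximally efficient.

In the effective case the learner is a machine.

*Proof.* Cut the data into consecutive blocks, block $k$ having length $a4^k$. The learner $M$ keeps a queue of indices, initially empty, and conjectures the first member that is consistent with all the data. It extends the queue in two ways.

At the end of block $k$ it appends the answer of $R_k$ on that block. It then appends the least member of $S_k$ not yet in the queue, if there is one.

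Whenever no member of the queue is consistent, it appends an *emergency entry*. This is the least consistent index in the lowest level that contains one. If there is no consistent index, $M$ is undefined.

In the effective case all of this is mechanical.

Every index eventually enters the queue. On an informant for $L_i$, the finitely many indices ahead of $i$ are eventually refuted. This proves (b).

A conjecture to which $M$ converges is consistent with the whole informant, so $M$ is reliable. Since $M$ keeps each conjecture until it is refuted, Lemma 4 applies. This proves (c).

For (a), let the target be $i\in S_k$. Let $\kappa$ be the least $l\ge k$ such that $R_l$ answers $i$ on block $l$. The blocks are independent, so $P_i(\kappa\ge k+s)\le16^{-s}$. The expectation of $4^\kappa$ is therefore at most $\frac43\,4^k$.

Condition on the data through block $\kappa$, which ends before time $\frac43a4^\kappa$. Now $i$ is in the queue. Let $H$ be the set of unrefuted indices ahead of it. Each block $l\le\kappa$ has contributed at most two members of $H$, both in $S_l$.

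At most one emergency entry is unrefuted, since each is appended only after all its predecessors have been refuted. That entry lies in $S_k$, because $i$ is always consistent. Hence Lemma 2 applies to $H$ at level $\kappa$.

An index $j$ survives $n$ further data with probability $(1-h(i,j)^2)^n$. So, for each integer $s\ge1$, the probability that some member of $H$ survives $sn_\kappa$ further data is at most

$$\sum_{j\in H}\exp(-sn_\kappa h(i,j)^2)\le1000^{-s}.$$

The expected further time to convergence is thus at most $n_\kappa\sum_{s\ge0}1000^{-s}\le a4^\kappa$. Altogether,

$$E_M(i)\le\tfrac73a\cdot\tfrac43\,4^k\le4a4^k.$$

Now apply (7). □

### 5.2 The Need for a Horizon

A machine's horizon may grow as fast as any prescribed recursive function. Charikar and Pabbaraju (2025) use a similar device for generation. In our setting it is an unavoidable cost of computability.

**Proposition 6.** There is an effective informant domain such that no machine that informant-identifies it is $O(1)$-ideal for acquisition length with horizon $g\equiv\infty$.

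*Proof.* Let $X$ and $Y$ be disjoint, recursively enumerable, recursively inseparable sets of positive integers. Put $p_n=2^{-n^2-2}$. For each $n\ge1$, reserve sentences $y_n,x_{n,1},\dots,x_{n,n}$, each of probability $p_n$, and a sentence $z_n$ of probability $p_{n+1}$. One further sentence carries the remaining mass.

*Group $n$* contains the languages $\{y_n,x_{n,j}\}$ for $j\le n$. It also contains a *center* if $n\in X\cup Y$. The center is $\{y_n\}$ if $n\in X$, and $\{y_n,z_n\}$ if $n\in Y$. Dovetailing lists all these languages as an effective domain.

Fix $n$ and put $t=4/p_n$. Let $v$ be the number of languages in groups $1,\dots,n$. Consider the following rule of length $t$.

- If some $x_{d,j}$ with $d\le n$ appears with a positive label, name the corresponding language.
- Otherwise, if some $y_d$ with $d\le n$ appears with a positive label and group $d$ has a center, name that center.
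- Otherwise, name a fixed language of group $n+1$.

This rule acquires $v+1$ languages. So $\mathrm{cap}(m,t)\ge v+1$ for large $m$.

Suppose that the machine $M$ informant-identifies the domain and is $C$-ideal, with $C$ an integer. Its conjectures after $Ct$ data acquire at least $v+1$ languages. For languages in groups beyond $n$, samples of that length are within total variation $2Ctp_{n+1}=o(1)$ of samples for the empty language. So for large $n$ at most one such language is acquired. Hence $M$ acquires the center of group $n$, if there is one.

Let $W$ be the distribution of samples of length $Ct$ labeled according to $\{y_n\}$. It is within $o(1)$ of the distribution for $\{y_n,z_n\}$. The expected number of draws among $x_{n,1},\dots,x_{n,n}$ is only $4Cn$. By the coupon collector bound, one of these sentences is absent with probability $1-o(1)$. The sample is then consistent with a language of the domain, so $M$ halts on it.

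For all large $n$, we can therefore run $M$ until it has halted on a finite set of samples of $W$-probability greater than $9/10$. If group $n$ has a center, then the samples in this set on which $M$ names the center have probability at least $2/3-1/10-o(1)>0.55$.

Compute, within $0.01$, the probability of those samples in the set whose conjectured language contains $z_n$. The result exceeds $1/2$ if $n\in Y$, and is less than $1/2$ if $n\in X$. After finitely many corrections, this procedure recursively separates $X$ from $Y$, a contradiction. □

## SECTION 6: CONCLUSION

Table I gives the least order of growth of $\lambda$ for which every domain has a $\lambda$-ideal learner. On effective domains each entry is attained by a machine, with any recursive horizon.

**TABLE I**
*Extra Data Needed to Match Capacity at Every Deadline*

| Measure of speed | Random text | Random informant |
|---|---|---|
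| Acquisition length | Constant factor | Constant factor |
| Probable convergence length | Factor $\log\log t$ | Constant factor |
| Expected convergence length | Factor $\log t$ | Constant factor |

The results assume independent data and a known source for each language. They count examples and place no bound on computation. Our constants are large, and we have not tried to reduce them.

Within this setting, each domain has a best timetable for learning, determined up to a constant factor. The timetable says how many languages can be acquired by each deadline, and one learner keeps to it at all deadlines together. The remaining choice concerns which languages occupy the early places.

The two kinds of presentation differ in one respect. With an informant, ideal speed is compatible with convergence and reliability. With text, there are domains in which a learner must give up either ideal speed or the assurance that it will settle on a correct grammar.
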